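# Metric recovery from directed unweighted graphs without shrinking neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join a point $x\in\mathbb R^d$ to every point within distance $\varepsilon(x)$ of it, where the radius function $\varepsilon$ is unknown. Existing methods for recovering the points from this directed graph require the radii to tend to zero. We ask whether that is necessary, and show that for $d\ge2$ it is not. Suppose that $\varepsilon$ is locally a contraction on a connected domain and that no ball covers the domain. Then the graph on any dense set of points has exactly one realization by centered balls, up to similarity. No regularity is assumed of the competing realization. We deduce consistent estimates of distances and density from finite graphs, including $k$-nearest neighbor graphs with $k/n\to q$ for every $q\in(0,1)$.

## 1 Introduction

Similarity data often consist of one unordered list per item, naming the items that are close to it. A standard model places the items at hidden points $x_i\in\mathbb R^d$ and draws an arc $i\to j$ when $|x_i-x_j|<\varepsilon_n(x_i)$. Hashimoto, Sun and Jaakkola [1] showed how to estimate the distances and the sampling density from this graph when the unknown radii shrink to zero at a suitable rate.

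We consider radii that do not shrink. Suppose, for example, that each item only reports which half of the data is nearer to it. Does this determine the geometry?

The usual methods give no answer. The random walk makes macroscopic jumps and has no diffusion limit, and shortest paths have a bounded number of edges. For a constant radius $\varepsilon$, the estimator of [1] converges to a multiple of the mass of $B(x,\varepsilon)$, so it retains a smoothing bias. There is also reason to expect a negative answer. A competing configuration may choose a new radius at every vertex, and Möbius transformations carry spheres to spheres while distorting distances.

We show that the answer is nevertheless positive in every dimension $d\ge2$. The information lies in the way the boundaries of the neighborhoods cross. These crossings, together with the fact that each vertex is the center of its own ball, leave only the similarities.

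### 1.1 Relation to prior work

Recovery from unweighted nearest neighbor graphs was studied by von Luxburg–Alamgir [2], Terada–von Luxburg [3], and Hashimoto–Sun–Jaakkola [1], all with $k/n\to0$. Later results on latent distances use small neighborhoods or a link function common to all vertices; see [4, 5]. To our knowledge, unknown radii that vary and do not shrink have not been treated.

The closest uniqueness theorems come from ordinal embedding. Kleindessner–von Luxburg [6], Arias-Castro [7], and Arias-Castro–Berenfeld–Kane [8] show that a map of a dense set which preserves distance comparisons is a similarity. They use the full ranking of the distances from each point, at least near that point. We reach the same conclusion from a single cut in each ranking. Our passage from a dense set to finite samples by compactness follows their general plan. Goaoc et al. [9] prove an analogous projective rigidity theorem for order types.

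Geometrically, our result is a variable-radius counterpart of the Beckman–Quarles theorem [10], which says that a map of $\mathbb R^d$ preserving distance one is an isometry when $d\ge2$. Neither statement contains the other. Carathéodory [11] characterized maps taking all circles to circles. Kasner–De Cicco [12] studied smooth non-Möbius maps that preserve two-parameter families of circles, and such maps are the exceptional case in our proof. One planar step uses a theorem of Khovanskii [13].

## 2 Main results and proof outline

### 2.1 Problem setup

Let $d\ge2$, let $D\subset\mathbb R^d$ be connected and open, and let $\varepsilon:D\to(0,\infty)$. Write $\Sigma(x)$ for the sphere with center $x$ and radius $\varepsilon(x)$, and put $S(x)=\Sigma(x)\cap D$. We call the following conditions $(\star)$.

- Every point of $D$ has a neighborhood on which $\varepsilon$ is Lipschitz with constant less than $1$.
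- $S(x)\ne\emptyset$ for every $x\in D$. Equivalently, no ball $B(x,\varepsilon(x))$ contains $D$.

A *drawing* of a directed graph assigns to each vertex $v$ a point $f(v)\in\mathbb R^d$ and a radius $\rho(v)>0$, so that $v\to w$ exactly when $|f(v)-f(w)|<\rho(v)$. All our graphs have a loop at each vertex.

For the statistical problem, draw $x_1,x_2,\dots$ independently from a density $p$ on $D$. The graph $G_n$ on $\{1,\dots,n\}$ has an arc $i\to j$ when $|x_i-x_j|<\varepsilon_n(x_i)$, where $\varepsilon_n$ may depend on the sample. We call the following conditions $(\star\star)$.

- $D$ is bounded, and $p$ is bounded, continuous and positive on $D$.
- $\varepsilon$ satisfies $(\star)$ and extends to a positive continuous function on $\overline D$, with $S(x)\neq\emptyset$ for all $x\in\overline D$.
- $\max_{i\le n}|\varepsilon_n(x_i)-\varepsilon(x_i)|\to0$ almost surely.

This is the model of [1] with the scaling factor $g_n$ held equal to $1$. Our question is the following.

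> When the radii do not shrink, and $D$, $p$ and $\varepsilon$ are unknown, do $G_n$ and $d$ still determine the distances and the density up to scale?

### 2.2 Statement of results

**Theorem 2.1 (Rigidity).** *Assume $(\star)$. Let $\mathcal X$ be any dense subset of $D$, with an arc $x\to y$ when $|x-y|<\varepsilon(x)$. For every drawing $(f,\rho)$ of this graph there is a similarity $\Phi$, of ratio $\lambda>0$, such that $f=\Phi$ and $\rho=\lambda\varepsilon$ on $\mathcal X$.*

For finite graphs we consider drawings that do not clump. If the points $z_1,\dots,z_n$ of a drawing have diameter one, define their *energy* by
$$\mathcal E(z)=n^{-2}\sum_{i\ne j}|z_i-z_j|^{-(d-1/2)} .$$
The true configuration, rescaled to diameter one, almost surely has bounded energy. This follows from the strong law for $U$-statistics, since $p$ is bounded and $d-\frac12<d$.

**Theorem 2.2 (Finite graphs).** *Assume $(\star\star)$. Almost surely, every sequence of drawings of $G_n$ with diameter one and bounded energy satisfies*
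$$\inf_{\Phi}\ \max_{i\le n}|\Phi(z_i)-x_i|\to0,$$
*where $\Phi$ ranges over similarities. If the drawings may misrepresent $o(n^2)$ ordered pairs, the same holds with the average over $i$ in place of the maximum.*

**Corollary 2.3 (Distances and density).** *Assume $(\star\star)$ and let $\Delta=\operatorname{diam}D$. There are estimators $\hat d_{ij}$ and $\hat p_i$, depending only on $G_n$ and $d$, such that almost surely, for every compact $K\subset D$,*
$$\max_{i,j\le n}\Big|\hat d_{ij}-\frac{|x_i-x_j|}{\Delta}\Big|\to0\qquad\text{and}\qquad\max_{i\le n,\ x_i\in K}\big|\hat p_i-\Delta^dp(x_i)\big|\to0 .$$

*Proof.* Let $\mathcal D_M$ be the set of drawings of $G_n$ with diameter one and energy at most $M$. Let $\eta_n(M)$ be the supremum of $\big||z_i-z_j|-|z'_i-z'_j|\big|$ over $z,z'\in\mathcal D_M$ and all $i,j$, with value $0$ if $\mathcal D_M$ is empty. Theorem 2.2 gives $\eta_n(M)\to0$ for each $M$. Hence the largest integer $M_n\le n$ with $\eta_n(M_n)\le1/M_n$ tends to infinity.

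Take any $z\in\mathcal D_{M_n}$ and set $\hat d_{ij}=|z_i-z_j|$. The rescaled true configuration eventually belongs to $\mathcal D_{M_n}$. From then on, $\hat d_{ij}$ is within $1/M_n$ of $|x_i-x_j|/\Delta_n$, where $\Delta_n\to\Delta$ is the sample diameter.

Put $h_n=M_n^{-1/(3d)}$ and $\hat p_i=\#\{j:\hat d_{ij}<h_n\}/(nV_dh_n^d)$, where $V_d$ is the volume of the unit ball. The count lies between the sample counts of two balls about $x_i$ with radii $(1+o(1))\Delta h_n$. By the Vapnik–Chervonenkis inequality, the empirical masses of all balls are almost surely accurate to $O(\sqrt{\log n/n})=o(h_n^d)$. Continuity of $p$ finishes the proof. ∎

**Corollary 2.4 (Nearest neighbors).** *Assume only the first condition of $(\star\star)$. If $k/n\to q\in(0,1)$, then Theorem 2.2 and Corollary 2.3 hold for the directed $k$-nearest neighbor graph.*

*Proof.* Since $D$ is connected, every sphere with positive mass on both sides meets $D$. So each $x\in\overline D$ has a unique radius $\varepsilon(x)$ whose ball has mass $q$, and $S(x)\ne\emptyset$. Inclusion of balls shows that $\varepsilon$ is $1$-Lipschitz. The uniform law of large numbers for balls and compactness give uniform convergence of the nearest neighbor radii to $\varepsilon$.

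It remains to improve the Lipschitz constant locally. Take $x$ and $x'=x+\delta e$ near a given point, with $|e|=1$. The ball $B(x',\varepsilon(x)+\delta)$ contains $B(x,\varepsilon(x))$, and extends beyond it by $\delta(1+\langle\theta,e\rangle)+O(\delta^2)$ in the unit direction $\theta$. On a fixed cap of directions, $p$ is bounded below in this layer. The larger ball therefore has mass at least $q+c\delta$, with $c>0$ uniform in $x$ and $e$. Since $p$ is bounded, reducing its radius by $c'\delta$ leaves mass at least $q$, for a fixed $c'>0$. Thus $\varepsilon(x')\le\varepsilon(x)+(1-c')\delta$. ∎

### 2.3 Outline of approach

We identify $\sigma=(z,\rho)\in\mathbb R^d\times[0,\infty)$ with the sphere of center $z$ and radius $\rho$. Define vectors in $\mathbb R^{d+2}$ by
$$a(\sigma)=\big(\tfrac12(|z|^2-\rho^2),\,-z,\,1\big),\qquad b(w)=\big(1,\,w,\,\tfrac12|w|^2\big),$$
so that $\langle a(\sigma),b(w)\rangle=\frac12(|w-z|^2-\rho^2)$. Put
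$$F(x,y)=\tfrac12\big(|y-x|^2-\varepsilon(x)^2\big),\qquad T=\bigcup_{x\in D}S(x).$$
The set $T$ may be disconnected and much smaller than $D$. A *patch* is a nonempty relatively open subset of a sphere of positive radius. Analytic means real analytic.

Both theorems follow from one statement about limits of drawings.

**Definition.** A *weak drawing* assigns to each $x\in D$ a nonempty set $\mathcal A(x)$ of spheres, with set of centers $\mathcal C(x)$. We require that $\mathcal A$ be locally bounded, have closed graph, and satisfy
$$F(x,y)\,\langle a(\sigma),b(w)\rangle\ge0\qquad\text{for all }\sigma\in\mathcal A(x),\ w\in\mathcal C(y).\tag{1}$$
It is *nondegenerate* if there is no nonempty open $V\subset T$ for which $\mathcal C(V)$ lies in a finite union of spheres.

**Theorem 2.5.** *Under $(\star)$, every nondegenerate weak drawing has the form $\mathcal A(x)=\{\Phi(\Sigma(x))\}$ for a similarity $\Phi$.*

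The proof has four steps.

1. A discontinuity at $x$ would spread along $S(x)$ and then over an open set. So $\mathcal A$ is a continuous map $(f,\rho)$. (Proposition 3.4)
2. Magnifying the drawing near a point $x$ where $\varepsilon$ is differentiable shows that $f$ is analytic on $S(x)$. (Proposition 4.2)
3. A second-order calculation shows that $f$ is a Möbius transformation on some open set. (Propositions 5.1 and 5.2)
4. This identity spreads along crossing spheres, and a Möbius transformation that respects the center of a sphere is a similarity.

Throughout Sections 3–5 we assume $(\star)$ and fix a nondegenerate weak drawing. Subscripts in those sections do not refer to the sample.

## 3 Continuity of weak drawings

We first record what the contraction condition provides.

**Lemma 3.1.** *Let $y_0=x_0+\varepsilon(x_0)\theta_0$ with $|\theta_0|=1$.*

*(a) For small $t$, $F(x_0+t\theta_0,y_0)$ has the sign of $-t$.*

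*(b) For $(y,\theta)$ near $(y_0,\theta_0)$, the equation $y=x+\varepsilon(x)\theta$ has a continuous solution $x(y,\theta)$ with $x(y_0,\theta_0)=x_0$. In particular, $\bigcup_{x\in U}S(x)$ is open when $U$ is open.*

*(c) Given neighborhoods $U$ of $x_0$ and $V$ of $y_0$, there is a cap $\Theta$ about $\theta_0$ with the following property. Take finitely many functions $\ell_i(u)=\langle\theta_i,u\rangle-s_i$ with $\theta_i\in\Theta$, and finitely many points $u_j$ at which none vanishes. Then there are $\delta>0$ and $x_i\in U$ such that $y_0+\delta u_j\in V$ and $F(x_i,y_0+\delta u_j)$ has the sign of $\ell_i(u_j)$.*

*Proof.* In (a), the distance to $y_0$ changes by $-t$, while the radius changes by less than $|t|$. For (b), apply the contraction principle to $x\mapsto y-\varepsilon(x)\theta$. For (c), take $x_i=x(y_0+\delta s_i\theta_i,\theta_i)$. Then $F(x_i,y_0+\delta u)=\delta\varepsilon(x_i)\ell_i(u)+O(\delta^2)$. ∎

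Call $x$ *stable* if, whenever $x_m\to x$, each member of $\mathcal A(x)$ is a limit of members of $\mathcal A(x_m)$. Stable points are dense, by an argument of Fort [14]. Indeed, for each rational closed ball $B\subset\mathbb R^{d+1}$, the set $\{x:\mathcal A(x)\cap B\ne\emptyset\}$ is closed. Its boundary is nowhere dense, and a point on none of these countably many boundaries is stable.

For $y\in S(x)$ we have the following implication:
$$x\text{ stable, or }\mathcal A(y)\text{ a singleton}\quad\Longrightarrow\quad\mathcal C(y)\subset\sigma\ \text{ for all }\sigma\in\mathcal A(x).\tag{2}$$
To see it, perturb $x$ in the first case and $y$ in the second, so that $F$ takes either sign, and pass to the limit in (1).

For $y\in T$, let $\mathcal C^*(y)$ consist of the points that are accumulation points of $\mathcal C(V)$ for every neighborhood $V$ of $y$. For small $V$ the set $\mathcal C(V)$ is bounded and infinite, so $\mathcal C^*(y)$ is nonempty by compactness. Moreover $\mathcal C^*(y)\subset\mathcal C(y)$, and $\mathcal C^*$ has closed graph over $T$.

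**Lemma 3.2.** *Let $y_0\in S(x_0)$ and $w_0\in\mathcal C^*(y_0)$. Every neighborhood of $x_0$ contains a stable point $x$ such that no sphere of $\mathcal A(x)$ passes through $w_0$.*

*Proof.* The last condition is open in $x$, so we may ignore stability. Suppose that every $x$ near $x_0$ has a sphere through $w_0$.

Choose independent $\theta_1,\dots,\theta_d\in\Theta$, and let $\theta_{d+1}$ be their normalized sum. The functions $1+\langle\theta_i,u\rangle$ for $i\le d$, and $1-\langle\theta_{d+1},u\rangle$, are positive multiples of the barycentric coordinates of a simplex containing $0$. They take every strict sign pattern except the all-negative one. Put $e_i=1$ for $i\le d$ and $e_{d+1}=-1$. Lemma 3.1(c) gives $x_1,\dots,x_{d+1}$ near $x_0$ such that the functions $e_iF(x_i,\cdot)$ take each of these patterns on an open subset of $T$, and are all positive at $y_0$.

Choose $\sigma_i\in\mathcal A(x_i)$ through $w_0$, and let $\iota(w)=(w-w_0)/|w-w_0|^2$. There are affine functions $\lambda_i$ on $\mathbb R^d$ with
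$$e_i\langle a(\sigma_i),b(w)\rangle=|w-w_0|^2\lambda_i(\iota(w)).$$
By (1) and nondegeneracy, the $\lambda_i$ take every strict sign pattern, except possibly the all-negative one.

Their gradients are linearly dependent. Any nontrivial relation among them makes $\sum c_i\lambda_i$ constant, and we choose its sign so that the constant is nonnegative. This excludes every pattern $(s_i)$ with $c_is_i\le0$ for all $i$. Hence all $c_i$ are positive. It follows that any $d$ of the gradients are independent, and that the polyhedron $\{\lambda_i\ge0\text{ for all }i\}$ is bounded.

On the other hand, $w_0$ is a limit of points $w\ne w_0$ of $\mathcal C(V)$, where $V$ is a neighborhood of $y_0$ on which all $e_iF(x_i,\cdot)$ are positive. By (1) the points $\iota(w)$ lie in the polyhedron, and they tend to infinity. This is a contradiction. ∎

**Lemma 3.3.** *Let $O\subset T$ be a nonempty smooth submanifold of dimension $j\ge1$, and let $E\subset\mathbb R^{d+2}$ be a linear subspace. If every $y\in O$ has some $w\in\mathcal C^*(y)$ with $b(w)\in E$, then $\dim E\ge j+2$.*

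*Proof.* Pick $y_0\in O$ and $w_0\in\mathcal C^*(y_0)$ with $b(w_0)\in E$. By Lemma 3.1(b), some $S(x_0)$ crosses $O$ transversally at $y_0$. Take $x$ close to $x_0$ as in Lemma 3.2, and take $\sigma\in\mathcal A(x)$. Near $y_0$, the set $O\cap S(x)$ is a nonempty manifold of dimension $j-1$. By (2), it satisfies the hypothesis with $E\cap a(\sigma)^\perp$ in place of $E$. This subspace omits $b(w_0)$, so both dimensions have dropped by one.

It remains to exclude $j=1$ with $\dim E\le2$. In that case $b(w)\in E$ for at most two points $w$, since a line meets a paraboloid at most twice. The corresponding closed sets $\{y\in O:w\in\mathcal C^*(y)\}$ cover $O$, so one of them contains an arc. On that arc we may take $\dim E=1$. The reduction above then produces a point $w$ with $b(w)=0$, which is impossible. ∎

**Proposition 3.4.** *Each $\mathcal A(x)$ consists of one sphere $\hat\Sigma(x)=(f(x),\rho(x))$. The maps $f$ and $\rho$ are continuous, and $f(S(x))\subset\hat\Sigma(x)$. If $f$ maps a patch $O\subset T$ into a sphere, then $f(O)$ lies in no hyperplane.*

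*Proof.* Let $\mathcal B$ be the set of $x$ for which $\mathcal A(x)$ contains distinct spheres $\sigma_1,\sigma_2$. For such an $x$, the space $E=a(\sigma_1)^\perp\cap a(\sigma_2)^\perp$ has dimension $d$. So the hypothesis of Lemma 3.3 must fail for $O=S(x)$. By (2) and the closed graph of $\mathcal C^*$, this has two consequences:

- $x$ is not stable;
- $S(x)\setminus\mathcal B$ is not dense in $S(x)$, so $\mathcal B$ contains a patch of $S(x)$.

By the first, the closed sets $\mathcal B_m=\{x:\operatorname{diam}\mathcal A(x)\ge1/m\}$ are nowhere dense.

Suppose $x\in\mathcal B$. Define $\Xi(y,\theta)=y+\varepsilon(y)\theta$ on the open subset of $S(x)\times\mathbb S^{d-1}$ where this point lies in $D$. Applying the second consequence twice, we find a patch of points $y$ over which the sections of $\Xi^{-1}(\mathcal B)$ have interior. The Kuratowski–Ulam theorem says that a meager subset of this product has meager sections outside a meager set of $y$. So $\Xi^{-1}(\mathcal B)$ is not meager, and some $\Xi^{-1}(\mathcal B_m)$ contains a nonempty open product $O_1\times O_2$.

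Fix $(y_0,\theta_0)$ in this product. Choose a small ball $V$ about $\Xi(y_0,\theta_0)$ and a short arc in $O_1$ from $y_0$ to some $y_1\ne y_0$, so that all directions from the arc to $V$ lie in $O_2$. The spheres $\Sigma(y_0)$ and $\Sigma(y_1)$ differ, so $F(y_0,u)F(y_1,u)<0$ on a nonempty open set of $u\in V$. Each such $u$ lies on $S(y)$ for some $y$ on the arc, and hence in $\mathcal B_m$. This contradiction shows that $\mathcal B$ is empty.

A locally bounded map with closed graph is continuous. The remaining claims follow from (2) and Lemma 3.3. ∎

## 4 Analyticity along spheres

We will show that $f$ acts on most spheres by a central projection. The next lemma explains why this gives analyticity.

**Lemma 4.1.** *Let $O\subset T$ be a patch that $f$ maps into a sphere $\sigma$, and let $c$ lie strictly inside the sphere containing $O$. Suppose that a nonzero affine map $A:\mathbb R^d\to\mathbb R^d$ satisfies $A(f(y))\in\mathbb R(y-c)$ on $O$. Then $f$ is analytic on $O$. For a dense set of $y\in O$, we have $A(f(y))\ne0$, and $A^{-1}(\mathbb R(y-c))$ is a line crossing $\sigma$ transversally at $f(y)$.*

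*Proof.* By Proposition 3.4, $A(f(y))\ne0$ on a dense set. The map $y\mapsto\mathbb R(y-c)$ is an analytic local diffeomorphism from $O$ to $\mathbb{RP}^{d-1}$, so the values of $A$ span $\mathbb R^d$. Thus $w\mapsto\mathbb RA(w)$ is a central projection from a point $o\in\mathbb{RP}^d$, possibly at infinity. The point $f(y)$ lies on a line $L_y$ through $o$, and $y\mapsto L_y$ is an analytic open map into the space of such lines.

If $o\notin\sigma$, no $L_y$ is tangent to $\sigma$, because some nearby $L_{y'}$ would then miss $\sigma$. Continuity of $f$ and the implicit function theorem give the result. If $o\in\sigma$, then on a dense set $f(y)$ differs from $o$ and is the second intersection of $L_y$ with $\sigma$. The second intersection is analytic in the line, and equals $f(y)$ everywhere by continuity. ∎

**Proposition 4.2.** *If $\varepsilon$ is differentiable at $x_0$, then $f$ is analytic on $S(x_0)$.*

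*Proof.* The point $c=x_0-\varepsilon(x_0)\nabla\varepsilon(x_0)$ lies strictly inside $\Sigma(x_0)$, and $\nabla_xF(x_0,y)=c-y$. We construct the map $A$ required by Lemma 4.1. Put
$$G(\xi,w)=\big\langle a(\hat\Sigma(x_0+\xi))-a(\hat\Sigma(x_0)),\,b(w)\big\rangle,\qquad\omega(t)=\max_{|\xi|\le t}\|G(\xi,\cdot)\|.$$
Here $G(\xi,\cdot)$ is an affine function, and the norm is that of its coefficients. Nondegeneracy gives $\omega(t)>0$ for small $t>0$.

Fix $y\in S(x_0)$ and let $n_y=(y-c)/|y-c|$. For small $\xi$, the sphere $\Sigma(x_0+\xi)$ meets the ray from $x_0$ through $y$ at one point $y(\xi)$. In suitable units, the outward displacement of this point is a continuous function
$$s_y(\xi)=\langle n_y,\xi\rangle+o(|\xi|).$$
If $s_y(\xi)\le s_y(\xi')$, then $y(\xi)$ lies on or inside $\Sigma(x_0+\xi')$. Therefore
$$G\big(\xi',f(y(\xi))\big)\le G\big(\xi,f(y(\xi))\big),\quad\text{with equality if }s_y(\xi)=s_y(\xi').\tag{3}$$

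Choose $d+2$ points $y_i$ in a small patch of $S(x_0)$ so that any $d+1$ of their images are affinely independent. This is possible because preimages of hyperplanes are nowhere dense in $S(x_0)$. The vectors $n_i=n_{y_i}$ are pairwise nonparallel.

*A doubling bound.* There is $\delta>0$ such that every $\xi$ with $|\xi|\le t$ satisfies $|\langle n_i,\xi\rangle|\le(1-2\delta)t$ for at least $d+1$ indices. Let $t$ be small. For each such index, the intermediate value theorem gives a multiple $\xi_i$ of $n_i$ with $|\xi_i|\le(1-\delta)t$ and $s_{y_i}(\xi_i)=s_{y_i}(\xi)$. By (3), $G(\xi,\cdot)$ and $G(\xi_i,\cdot)$ agree at $f(y_i(\xi))$. These $d+1$ points are close to the $f(y_i)$, so they are uniformly affinely independent. Hence
$$\omega(t)\le C\,\omega((1-\delta)t).$$
By iteration, the functions $G_t(\xi,w)=G(t\xi,w)/\omega(t)$ are locally uniformly bounded as $t\to0$.

*The limit.* Suppose that $\xi_t\to\xi$ and $\xi_t'\to\xi'$, with $\langle n_y,\xi\rangle<\langle n_y,\xi'\rangle$. By (3) and continuity of $f$,
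$$\limsup_{t\to0}\big(G_t(\xi'_t,f(y))-G_t(\xi_t,f(y))\big)\le0.\tag{4}$$
Pass to a sequence $t\to0$ along which $G_t(\xi,\cdot)$ converges for every rational $\xi$. Comparison with rational points through (4) gives nonincreasing functions $\chi_i$ such that
$$G_t(\xi_t,f(y_i))\to\chi_i(\langle n_i,\xi\rangle)$$
whenever $\xi_t\to\xi$ and $\chi_i$ is continuous at $\langle n_i,\xi\rangle$.

The points $f(y_i)$ satisfy an affine relation whose coefficients $c_i$ are all nonzero. Thus $\sum_ic_i\chi_i(\langle n_i,\xi\rangle)=0$ almost everywhere. We solve this classical functional equation by elimination. Fix $i$, and for each $j\neq i$ differentiate, in the sense of distributions, along a vector orthogonal to $n_j$ but not to $n_i$. This gives $\chi_i^{(d+1)}=0$. Being monotone, $\chi_i$ is then a polynomial everywhere.

Consequently $G_t$ converges locally uniformly to a function $G_0$ that is polynomial in $\xi$ and affine in $w$. It is not constant in $\xi$, since $G_0(0,\cdot)=0$ and $\max_{|\xi|\le1}\|G_0(\xi,\cdot)\|=1$. By (4), $\nabla_\xi G_0(\xi,f(y))$ is a multiple of $n_y$ for every $y\in S(x_0)$. Choose $\xi$ for which $A=\nabla_\xi G_0(\xi,\cdot)$ is nonzero, and apply Lemma 4.1. ∎

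## 5 From spheres to similarities

### 5.1 Analytic families of spheres

We use the Lorentz form
$$[X,Y]=\sum_{i=1}^dX_iY_i-X_0Y_{d+1}-X_{d+1}Y_0$$
on $\mathbb R^{d+2}$. Each $b(w)$ is null, and the null cone contains no two-dimensional subspace. Invertible linear maps preserving the cone induce the Möbius transformations. A map is *fractional linear* if it is an affine map divided by an affine function.

We need two classical results.

- **Local fundamental theorem of projective geometry.** A diffeomorphism between connected open subsets of $\mathbb R^d$, $d\ge2$, that takes segments to segments is fractional linear.
- **Khovanskii's theorem [13].** Suppose that infinitely many circles in the plane pass through a point, no two are tangent there, and a local diffeomorphism at that point takes them all to lines. Then they have a second common point.

**Proposition 5.1.** *Let $U\subset\mathbb R^d$ and $V\subset T$ be open balls, and let $r>0$ be analytic on $U$ with $|\nabla r|<1$. Suppose that each set $O_x=\{y\in V:|y-x|=r(x)\}$ is nonempty, and that $f$ maps it into a sphere $(g(x),\varrho(x))$ depending analytically on $x$. Put $\phi(x)=\frac12(|x|^2-r(x)^2)$.*

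*(a) If $\phi$ is not affine, then $f$ is Möbius on a nonempty open subset of $V$.*

*(b) If $\phi$ is affine, then $g$ is fractional linear on a nonempty open subset of $U$.*

*Proof.* In this proof $F$ is formed with $r$ in place of $\varepsilon$. Write
$$\tilde a(x)=a(g(x),\varrho(x)),\qquad\tilde F(x,y)=\langle\tilde a(x),b(f(y))\rangle,\qquad P=-\nabla_xF=y-\nabla\phi(x).$$
The point $\nabla\phi(x)$ lies strictly inside the sphere containing $O_x$. Let $Q(\xi)=\partial_\xi^2\phi$, where $\partial_\xi$ denotes a directional derivative in $x$. In case (a), first shrink $U$ so that the quadratic form $Q$ is nonzero at every point.

*Step 1: analyticity.* The function $\tilde F$ vanishes on the hypersurface $Z=\{F=0\}\subset U\times V$. So the affine map $A_x(w)=\nabla_x\langle\tilde a(x),b(w)\rangle$ satisfies $A_x(f(y))\in\mathbb RP$ on $Z$. By nondegeneracy $\tilde a$ is not constant, so $A_x\ne0$ for some $x$.

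Lemma 4.1 gives a point of $Z$ at which $A_x(f(y))\neq0$ and $f(y)$ is a transversal intersection of a line and a sphere. Both depend analytically on $(x,y)$. Since the projection $Z\to V$ is a submersion, $f$ is analytic near $y$. After shrinking $U$ and $V$, we have
$$\tilde F=\mu F,\qquad\mu\text{ analytic and nowhere zero}.$$
On $Z$, differentiation gives
$$A_x(f(y))=-\mu P,\qquad Df(y)^{\mathsf T}(f(y)-g(x))=\mu\,(y-x).\tag{5}$$
The first identity shows that $f$ immerses $O_x$. The second shows that $Df$ maps the unit normal of $O_x$ to a vector with normal component $\mu r/\varrho\ne0$. Thus $f$ is a local diffeomorphism.

*Step 2: the second-order equation.* Fix $x$, and put $\beta(y)=b(f(y))/\mu(x,y)$ on $O_x$. Differentiating $\tilde F=\mu F$ gives
$$\langle\tilde a,\beta\rangle=0,\qquad\langle\partial_\xi\tilde a,\beta\rangle=-\langle\xi,P\rangle\ \text{ for all }\xi,\qquad\langle\partial^2_\xi\tilde a,\beta\rangle=Q(\xi)\ \text{ for }\xi\perp P.$$
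The vectors $P$ span $\mathbb R^d$, so $\tilde a$ and its $d$ first derivatives are independent. Let $e$ span their orthogonal complement. Choose a linear map $L:\mathbb R^d\to\mathbb R^{d+2}$ with $\langle\tilde a,Lv\rangle=0$ and $\langle\partial_\xi\tilde a,Lv\rangle=-\langle\xi,v\rangle$. Then $L$ is injective, its range omits $e$, and
$$\beta=LP+\nu e$$
for a scalar function $\nu$ of $P$.

Extend $\nu$ homogeneously, with degree one, to the open cone of vectors $v=tP$ with $t>0$. Solving the equation of the sphere for $t$ gives $t=\ell(v)+\sqrt{N(v)}$, where $\ell$ is linear and $N$ is a positive definite quadratic form. With $\tilde Q(\xi)=\langle\partial_\xi^2\tilde a,e\rangle$, we obtain
$$\nu(v)\,\tilde Q(\xi)+\langle\partial_\xi^2\tilde a,Lv\rangle=\big(\ell(v)+\sqrt{N(v)}\big)\,Q(\xi)\qquad\text{for }\xi\perp v.\tag{6}$$

*Step 3: in case (a), $\beta$ is affine on $O_x$.* Choose a skew-symmetric matrix $J$ with $Q(Jv)\not\equiv0$, and put $\xi=Jv$ in (6). Since $d\ge2$, the polynomial $N$ is irreducible over $\mathbb R$, and $\sqrt N$ is not a rational function. Hence $\tilde Q(Jv)\not\equiv0$, and $\nu=R_1\sqrt N+R_2$ with rational functions $R_1\not\equiv0$ and $R_2$.

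Let $X=Lv+R_2e$. The vector $X+R_1\sqrt N\,e$ is null. Separating rational and irrational parts gives
$$[X,e]=0,\qquad[X,X]+R_1^2N\,[e,e]=0 .$$
If $[e,e]=0$, then $X$ and $e$ span a null plane, which is impossible. So the first equation makes $R_2$ linear, and the second makes $R_1^2N$ a quadratic form. The irreducible factor $N$ occurs in this form to an odd power, and therefore divides it. Thus $R_1$ is constant. On $O_x$ we have $\sqrt{N(P)}=1-\ell(P)$, so $\nu$ and $\beta$ are restrictions of affine functions of $y$.

*Step 4: proof of (a).* Extend $\beta$ affinely. The quadratic polynomial $[\beta,\beta]$ vanishes on $O_x$, so it equals $\kappa(x)(|y-x|^2-r^2)$ for some $\kappa(x)$. Differentiating $b(f(y))=\mu\beta$ along a tangent vector $\tau$ of $O_x$ and taking Lorentz squares gives
$$|Df\,\tau|^2=\kappa(x)\mu^2|\tau|^2 .$$
Together with (5), this yields $|\det Df(y)|=\kappa^{(d-1)/2}|\mu|^d\,r/\varrho$. Hence $\mu=\alpha(x)u(y)$ on $Z$, where $u=|\det Df|^{1/d}$, and $\alpha$ and $u$ are analytic and nonzero.

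The function $H=\tilde F/(\alpha u)-F$ therefore vanishes to order at least two on $Z$. Suppose that $H\not\equiv0$. Locally $H=hF^m$, with $m\ge2$ and $h$ not identically zero on $Z$. On $O_x$ we have
$$m!\,h\,(-P_i)^m=\partial_{x_i}^mH=\big\langle\partial_{x_i}^m(\tilde a/\alpha),\,\alpha\beta\big\rangle-\partial_{x_i}^m\phi .$$
By Step 3, the right side is an affine function $\lambda_i(y)$. The identity $\lambda_1P_2^m=\lambda_2P_1^m$ extends analytically to the whole sphere.

The hyperplane $P_1=0$ cuts this sphere transversally, and $P_2\ne0$ on a dense subset of the intersection. So $\lambda_1$ vanishes on the intersection, and $\lambda_1=\gamma P_1$ for a constant $\gamma$. Then $\gamma P_2^m=\lambda_2P_1^{m-1}$ on the sphere, which forces $\gamma=0$. Hence $h=0$ on $O_x$ for every $x$, a contradiction.

We have shown that
$$\big\langle\tilde a(x)/\alpha(x),\ b(f(y))/u(y)\big\rangle=\big\langle(\phi(x),-x,1),\ b(y)\big\rangle\quad\text{on }U\times V .$$
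The vectors $(\phi(x),-x,1)$ span $\mathbb R^{d+2}$ because $\phi$ is not affine. So $b(y)=M\,b(f(y))/u(y)$ for a linear map $M$, which is invertible because the vectors $b(y)$ span. Its inverse maps an open piece of the null cone into the cone, and therefore preserves the cone. Thus $f$ is Möbius on $V$.

*Step 5: proof of (b).* Now $Q=0$. We first show that $\tilde Q=0$.

Suppose $d\ge3$. By (6), the vector
$$\tilde Q(\xi)\,Lv-\langle\partial_\xi^2\tilde a,Lv\rangle\,e$$
equals $\tilde Q(\xi)(Lv+\nu e)$, so it is null. This holds on an open subset of the connected analytic manifold $\{(v,\xi):v\ne0,\ \xi\perp v\}$, so the vector is null on all of it. If $\tilde Q(\xi)\ne0$, we obtain an injective linear map from $\xi^\perp$ into the null cone. That is impossible, since $\dim\xi^\perp\ge2$.

Suppose $d=2$. Since $\phi$ is affine, $F(x+\xi,y)=F(x,y)-\langle\xi,P\rangle$. So the map $y\mapsto(F(x,y):P_1:P_2)\in\mathbb{RP}^2$ takes every $O_{x+\xi}$ into a line. It is a local diffeomorphism at each $y\in O_x$, because $\langle P,y-x\rangle>0$. For small $\xi\perp P$, the arcs $O_{x+\xi}$ pass through $y$ with distinct tangents. Since $f$ is a local diffeomorphism, Khovanskii's theorem applies to their image circles. These have two common points, so the vectors $\tilde a(x+\xi)$ lie on a line. Thus $\tilde Q(\xi)=0$ for $\xi\perp P$. Varying $y$ gives $\tilde Q=0$.

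In either case, (6) and analytic continuation now show that $\partial_\xi^2\tilde a$ is orthogonal to $e$ and to $L(\xi^\perp)$, for every $\xi\ne0$. It is therefore a combination of $\tilde a$ and $\partial_\xi\tilde a$. Comparing last coordinates, it is a multiple of $\partial_\xi\tilde a$. So the immersion $\tilde a$ takes segments to segments. Its image then lies in one of its tangent $d$-planes, and it is locally fractional linear. The same is true of $g$, whose coordinates are, up to sign, coordinates of $\tilde a$. ∎

### 5.2 A Möbius transformation on an open set

We next reduce from the Lipschitz function $\varepsilon$ to the analytic setting.

**Proposition 5.2.** *The map $f$ agrees with a Möbius transformation on a nonempty open subset of $T$.*

*Proof.* Fix $x_0\in T$ and $y_0=x_0+\varepsilon(x_0)\theta_0\in S(x_0)$. Choose a unit vector $\theta_1\ne\theta_0$ near $\theta_0$, and a unit vector $\tau\perp\theta_1$ with $\langle\tau,\theta_0\rangle\ne0$. For $x$ near $x(y_0,\theta_1)$, consider the short arcs
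$$t\mapsto x+\varepsilon(x)(\theta_1\cos t+\tau\sin t),\qquad|t|\le t_0 .$$
They lie in $S(x)$ and cover a small ball $V\subset T$ about $y_0$. Call such an arc a *test arc* if $\varepsilon$ is differentiable at $x$. By Proposition 4.2, $f$ is analytic on each test arc.

Let $\Omega\subset\mathbb R^{d+1}$ be a small ball of spheres about $(x_0,\varepsilon(x_0))$. We choose it so that every $\sigma\in\Omega$ has its center in $T$, meets $V$, and crosses each arc $\gamma$ transversally at one point $\gamma(\sigma)$. This point is analytic in $\sigma$. By Rademacher's theorem, every point of $\sigma\cap V$ is a limit of crossings by test arcs.

By Proposition 3.4, there are $d+1$ test arcs whose crossings with $\Sigma(x_0)$ have affinely independent images under $f$. Shrink $\Omega$ so that this remains true for all $\sigma\in\Omega$, and let $\Psi(\sigma)$ be the sphere through these images. Then $\Psi$ is analytic, and $\Psi(\Sigma(x))=\hat\Sigma(x)$. For each test arc $\gamma$, the function
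$$h_\gamma(\sigma)=\big\langle a(\Psi(\sigma)),\,b(f(\gamma(\sigma)))\big\rangle$$
is analytic on $\Omega$ and vanishes on the graph of $\varepsilon$.

*Case 1: every $h_\gamma$ vanishes identically.* By continuity, $f(\sigma\cap V)\subset\Psi(\sigma)$ for all $\sigma\in\Omega$. Apply Proposition 5.1(a) with the constant radius $r=\varepsilon(x_0)$.

*Case 2: some $h_\gamma$ does not.* Among its partial derivatives that do not vanish identically on the graph of $\varepsilon$, take one of least order. A derivative of order one less vanishes on the graph and has nonzero gradient at some point of it. Because $\varepsilon$ is Lipschitz, this gradient has a nonzero component in the radius variable. By the implicit function theorem, $\varepsilon$ is analytic on a ball $U\subset T$.

Apply Proposition 5.1 with $r=\varepsilon$ and $g=f$. In case (a) we are done. In case (b), $f=A/\ell$ on a nonempty open set $U'\subset T$, with $A$ and $\ell$ affine. For $x$ in the nonempty open set where $S(x)$ meets $U'$, we have the polynomial identity
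$$|A(y)-\ell(y)f(x)|^2-\rho(x)^2\ell(y)^2=\kappa(x)F(x,y),$$
since the left side is a quadratic in $y$ that vanishes on a patch of $\Sigma(x)$. Nondegeneracy gives $\kappa(x)\ne0$.

If $\ell$ were nonconstant, the restriction of the left side to the hyperplane $\ell=0$ would not depend on $x$. But the unique critical point of the right side on that hyperplane is the orthogonal projection of $x$, which does vary. So $\ell$ is constant. Comparing quadratic terms shows that $f$ is a similarity on $U'$. ∎

### 5.3 Extension to the whole domain

*Proof of Theorem 2.5.* Let $\Phi$ be the Möbius transformation of Proposition 5.2, let $W$ be the interior of $\{f=\Phi\}$, and put
$$\mathcal U=\{x\in D:S(x)\cap W\ne\emptyset\}.$$
This set is open and nonempty. For $x\in\mathcal U$, the map $\Phi$ takes a patch of $\Sigma(x)$ into $\hat\Sigma(x)$, so $\Phi(\Sigma(x))=\hat\Sigma(x)$. By (1) near that patch, it takes the inside of the first sphere to the inside of the second.

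We claim that $S(x)\subset W$ for $x\in\mathcal U$. Let $y\in S(x)$ and $y'=\Phi^{-1}(f(y))\in\Sigma(x)$. Let $\theta,\theta'$ be the outer normals at these points, and suppose $y\ne y'$. For small $t>0$, let $\tilde x$ run over the segment from $x+t\theta$ to $x-t\theta'$, which lies in $\mathcal U$. On this segment,
$$F(\tilde x,y')-F(\tilde x,y)=t\,\varepsilon(x)\,(1-\langle\theta,\theta'\rangle)>0 .$$
So the relatively open sets $\{F(\tilde x,y)<0\}$ and $\{F(\tilde x,y')>0\}$ cover the segment. Each contains an endpoint by Lemma 3.1(a), and hence they meet. At a common point $\tilde x$, the point $y$ is strictly inside $\Sigma(\tilde x)$, while $f(y)=\Phi(y')$ is strictly outside $\hat\Sigma(\tilde x)$. This contradicts (1). Thus $f=\Phi$ on the open set $\bigcup_{x\in\mathcal U}S(x)$, which proves the claim.

Next, $\mathcal U$ is closed in $D$. Let $x_m\to x$ with $x_m\in\mathcal U$, and take $y\in S(x)$. By Lemma 3.1(b), some $S(\tilde x)$ crosses $S(x)$ transversally at $y$. It then meets $S(x_m)\subset W$ for large $m$. So $\tilde x\in\mathcal U$, the claim gives $y\in W$, and therefore $x\in\mathcal U$.

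Since $D$ is connected, $\mathcal U=D$. Thus $\hat\Sigma(x)=\Phi(\Sigma(x))$ for all $x\in D$, and $f=\Phi$ on $T$. Finally, take $x\in T$. Then $\Phi$ maps the center of $\Sigma(x)$ to the center of the image sphere. Möbius transformations preserve pairs of points inverse in a sphere, and the inverse of the center is $\infty$. Hence $\Phi(\infty)=\infty$, and $\Phi$ is a similarity. ∎

## 6 Recovery from dense sets and finite samples

*Proof of Theorem 2.1.* Every point of $D$ has a neighborhood inside the ball of some vertex, so $f$ is locally bounded. By $(\star)$, it also has a neighborhood whose balls all miss one fixed vertex, so $\rho$ is locally bounded. The closure of the graph of $(f,\rho)$ over $D$ is therefore a weak drawing.

To check nondegeneracy, let $V\subset T$ be nonempty and open. Apply Lemma 3.1(c) to $d$ families of $m$ parallel hyperplanes with independent normals, and move the resulting points slightly into $\mathcal X$. This gives $dm$ vertices whose balls cut out $(m+1)^d$ different membership patterns on $\mathcal X\cap V$. The balls of the drawing cut out the same patterns on $f(\mathcal X\cap V)$.

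On a single sphere, $dm$ balls cut out only $O(m^{d-1})$ patterns. After stereographic projection, this is the standard bound of $O(N^k)$ on the sign patterns of $N$ quadratics in $k$ variables [15, Section 6.2]. So no finite union of spheres contains $f(\mathcal X\cap V)$, and Theorem 2.5 applies. ∎

*Proof of Theorem 2.2.* Work on the almost sure event that the empirical measures converge to $p$ and the radii converge uniformly. Translate each drawing so that $z_1=0$, and replace $\rho_i$ by $\min(\rho_i,2)$, which does not change its graph.

Any subsequence has a further subsequence along which the sets $\{(x_i,z_i,\rho_i):i\le n\}$ converge in Hausdorff distance to a compact set $K$, and their empirical measures converge to a measure $\pi$ on $K$. The fibers $\mathcal A(x)$ of $K$ are nonempty for $x\in\overline D$ and satisfy (1).

Let $\zeta$ be the $z$-marginal of $\pi$. Truncating the energy kernel and passing to the limit gives
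$$\iint|z-z'|^{-(d-1/2)}\,d\zeta(z)\,d\zeta(z')<\infty .$$
A sphere $\sigma$ can be partitioned into $O(\delta^{1-d})$ sets of diameter at most $\delta$. By Cauchy–Schwarz, the integral is then at least $c\,\zeta(\sigma)^2\delta^{-1/2}$, so $\zeta(\sigma)=0$. Every nonempty open subset of $D$ has positive $p$-mass, and hence $\mathcal A$ is nondegenerate.

Theorem 2.5 gives $\mathcal A(x)=\{\Phi(\Sigma(x))\}$ for $x\in D$. For $x\in\partial D$, approaching $S(x)$ from both sides in (1) shows that each sphere of $\mathcal A(x)$ contains the patch $\Phi(S(x))$. So the same formula holds on $\overline D$. Hausdorff convergence now gives $\max_i|\Phi^{-1}(z_i)-x_i|\to0$ along the subsequence. This proves the first statement.

If $o(n^2)$ pairs are misrepresented, take $K=\operatorname{supp}\pi$ instead. The open set on which (1) fails has $\pi\otimes\pi$-measure zero, so it misses $K\times K$. The same argument gives $z=\Phi(x)$ on $K$, and weak convergence gives $n^{-1}\sum_i|\Phi^{-1}(z_i)-x_i|\to0$. ∎

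## 7 Examples

**Dimension one.** Take $D=\mathbb R$ and $\varepsilon\equiv1$. The increasing map $f(x)=x+\frac1{10}\sin2\pi x$ commutes with translation by $1$, so it gives another drawing with $\rho\equiv1$. Theorem 2.1 therefore needs $d\ge2$.

**The largest admissible radius.** Let $D$ be a ball of radius $R$, and let $\varepsilon$ be constant. If $\varepsilon<R$, then $(\star)$ holds and the drawing is unique. If $\varepsilon>R$, the vertices within $\varepsilon-R$ of the center are joined in both directions to every vertex, and can be permuted freely.

**Different positions for heads and tails.** The radius $\varepsilon(x)=\sqrt{1+|x|^2}$ on $\mathbb R^d$ satisfies $(\star)$ and falls under Proposition 5.1(b). Let $\varsigma(y)=(2y,1-|y|^2)/(1+|y|^2)$ be inverse stereographic projection. Then $x\to y$ exactly when $\langle(x,1),\varsigma(y)\rangle>0$.

For any invertible matrix $A$, define $h(y)$ by requiring $\varsigma(h(y))$ to be a positive multiple of $(2A^{-\mathsf T}y,\,1-|y|^2)$. Then $x\to y$ if and only if $Ax\to h(y)$. Rigidity thus fails in the bipartite version of the problem, where a vertex may have one position as the tail of an arc and another as the head.

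## 8 Conclusions

In dimension at least two, and under $(\star)$, one ball around each point determines the metric up to scale, even when the radii are unknown, unequal and large. For nearest neighbor graphs, every fixed fraction of neighbors strictly between zero and one allows consistent recovery of distances and density.

Several questions remain. Our compactness argument gives no convergence rate, and we do not give an efficient algorithm for finding a drawing of bounded energy. We do not know whether the energy bound in Theorem 2.2 can be dropped. The contraction condition is automatic for nearest neighbor graphs, but we do not know whether Theorem 2.1 needs it, or whether continuity of $\varepsilon$ suffices.
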